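# Efficient Empirical Bayes Estimation of a Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributions $P_1,\dots,P_{n+1}$ are drawn independently from a Dirichlet process with unknown parameter $\alpha$, and $m$ observations are taken from each. The distribution function of $P_{n+1}$ is to be estimated under integrated squared error. For known $\alpha(\mathbb R)$, Korwar and Hollander gave an estimator with regret of order $1/n$. We find the best constant in this rate.

When $\alpha(\mathbb R)$ is known, we obtain regret at most $(1+Cn^{-1/4})B_0(\alpha)/n$ for $n\ge n_0$. Here $B_0$ is explicit, $C$ and $n_0$ are absolute, and $\alpha$, $m$ and the finite weight measure are unrestricted. When $\alpha(\mathbb R)$ is unknown, $m\ge2$ and $\alpha$ is not a point mass, an explicit constant $B_1(\alpha)$ is attained as $n\to\infty$, uniformly in $m$. Both constants are locally asymptotically minimax. We deduce the exact asymptotic minimax regret over all $\alpha$ of given total mass, which the Korwar–Hollander estimator misses whenever $m\ge3$. For fixed non-atomic $\alpha$ and large $m$, that estimator loses a factor of order $\log m$. The upper bounds extend to the mean when $\alpha$ has a finite second moment.

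## 1. Introduction

Let $\alpha$ be a finite nonzero measure on $\mathbb R$, and put
$$a=\alpha(\mathbb R),\qquad F_0(t)=\alpha(-\infty,t]/a,\qquad p=\frac a{a+m},\qquad q=1-p .$$
Let $P_1,\dots,P_{n+1}$ be independent Dirichlet processes with parameter $\alpha$ (Ferguson [4]). From each $P_i$ we observe a sample $X_{i1},\dots,X_{im}$, with empirical measure $\hat P_i$. Write $\mu(f)=\int f\,d\mu$ and $f_t=1_{(-\infty,t]}$. The loss of an estimate $\delta$ is $\int\{\delta(t)-P_{n+1}(f_t)\}^2dW(t)$, where $W$ is a finite measure.

The posterior mean of $P_{n+1}(f)$ is
$$\beta(f)=\{\alpha(f)+m\hat P_{n+1}(f)\}/(a+m).\tag{1.1}$$
Hence the overall expected loss of $\delta$ exceeds the minimum Bayes risk by the *regret*
$$\operatorname{Reg}_n(\delta,\alpha)=E\int\{\delta(t)-\beta(f_t)\}^2dW(t).$$

Korwar and Hollander [11] take $a$ to be known and replace $\alpha/a$ in (1.1) by $n^{-1}\sum_{i\le n}\hat P_i$. Their main theorem gives, for the resulting estimator $G_n$,
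$$\operatorname{Reg}_n(G_n,\alpha)=\frac{B_G(\alpha)}n,\qquad B_G(\alpha)=\frac{p^2V}{q(a+1)},\qquad V=\int F_0(1-F_0)\,dW.\tag{1.2}$$
Zehnwirth [16] proved asymptotic optimality with $a$ unknown. Related work includes that of Ghosh, Lahiri and Tiwari [5] on further empirical Bayes estimators, Susarla and Van Ryzin [15] on censored data, and Nguyen [12] on posterior concentration for the base measure. As far as we know, the best constant in (1.2) has not been determined for general $\alpha$.

To describe that constant, let $N_l$ count the occurrences of a point of $\alpha$-mass $s$ among the first $l$ observations of one sample. Thus $N_0=0$, and $N_l$ increases by one with conditional probability $(s+N_l)/(a+l)$. Put $w(s,N)=s/(s+N)$, with $w(0,0)=1$. Sums over $l$ run from $0$ to $m-1$. Define
$$\lambda=\sum_l\frac1{a+l},\qquad b=\sum_l\frac1{(a+l)^2},\qquad \kappa=a\lambda,\qquad \iota(s)=\sum_l\frac{Ew(s,N_l)}{a+l}.$$
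We regard $\iota$ and $u=1/\iota$ as functions of $x\in\mathbb R$ through $s=\alpha\{x\}$. Set
$$d\nu=u\,d\alpha,\qquad U=\nu(\mathbb R),\qquad \Delta=1-bU,\qquad \|f\|^2=\nu(f^2),$$
$$\Sigma_0(f)=\|f\|^2-\nu(f)^2/U,\qquad \Sigma_1(f)=\|f\|^2+b\,\nu(f)^2/\Delta .$$
The constants for known and unknown $a$ are, respectively, $B_0$ and $B_1$, where
$$B_j(\alpha)=\frac1{(a+m)^2}\int E\,\Sigma_j\big(f_t-\beta(f_t)\big)\,dW(t).\tag{1.3}$$
With $U_t=\nu(-\infty,t]$, the two integrands are
$$\frac{U_t(U-U_t)}U\qquad\text{and}\qquad \Sigma_1\big(f_t-F_0(t)\big)+\frac{qU F_0(t)\{1-F_0(t)\}}{(a+1)\Delta}.$$

Two special situations are familiar. If $\alpha$ has a known finite support and $m$ is fixed, (1.3) is what likelihood theory predicts from the Dirichlet-multinomial information matrix [13]. If $\alpha$ is known to be non-atomic, the distinct values in a sample are independent draws from $\alpha/a$ (Korwar and Hollander [10]; see also Antoniak [1]), which suggests discarding ties. In our problem the atoms are unknown and may be infinitely many and arbitrarily small, and $m$ may be arbitrarily large compared with $n$.

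In Section 2 we construct estimators attaining $B_0$ and $B_1$ (Theorem 2.6) and prove the corresponding lower bounds (Theorem 2.7). For known $a$, the relative error in the upper bound is controlled by an absolute constant. For unknown $a$, we need $m\ge2$, and the control is uniform only while $a$ stays away from $0$ and $\infty$ and $\alpha$ stays away from point masses.

In Section 3 we compare the new estimators with $G_n$ and find the asymptotic minimax regret for known $a$. Section 4 treats the mean.

The construction draws on optimally weighted martingale estimating functions (Godambe [7]), sample splitting (Schick [14]), the continuous-time embedding of urns (Athreya and Karlin [2]) and inverse sampling (Haldane [8]). We have made no attempt to tune it for small $n$.

## 2. Asymptotic efficiency

We treat two cases together.

* **Case 0.** The mass $a$ is known, $m\ge1$, and $\alpha$ is otherwise arbitrary. The letter $C$ denotes absolute constants.
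* **Case 1.** The mass $a$ is unknown, $m\ge2$, and for a given $A\ge2$ the measure $\alpha$ belongs to
$$\mathcal A_A=\{\alpha:\ A^{-1}\le a\le A,\ \ \sup\nolimits_x\alpha\{x\}\le a-A^{-1}\}.$$
The letter $C$ denotes constants depending only on $A$.

The same conventions apply to $O(\cdot)$. Test functions $f$ lie in $L^2(\alpha)$. We rely on the following standard facts.

**THEOREM 2.1** (Ferguson [4]; Blackwell and MacQueen [3]). *Let $X_1,X_2,\dots$ be a sample from a Dirichlet process $P$ with parameter $\alpha$, and let $N_l=\sum_{j\le l}\delta_{X_j}$. Given $X_1,\dots,X_l$, the law of $X_{l+1}$ is $(\alpha+N_l)/(a+l)$. If $\xi$ is a Gamma$(a,1)$ variable independent of $P$, then $\xi P$ gives independent Gamma$(\alpha(I),1)$ masses to disjoint Borel sets $I$.*

If $\sigma^2(f)$ is the variance of $f$ under $\alpha/a$, it follows that
$$E\,a\hat P_i(f)=\alpha(f),\qquad \operatorname{Var}\,a\hat P_i(f)=\frac{a^2\sigma^2(f)}{q(a+1)}\le\frac{\alpha(f^2)}q.\tag{2.1}$$

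For one sample define
$$Y_l=(a+l)\delta_{X_{l+1}}-N_l-\alpha,\qquad \omega_l(x)=\frac{w(\alpha\{x\},N_l\{x\})}{a+l}.$$
The signed measures $Y_l$ are martingale differences, and
$$\omega_l\,d(\alpha+N_l)=d\alpha/(a+l).\tag{2.2}$$
So, if $\psi_l$ depends only on $X_1,\dots,X_l$ and on data independent of the sample,
$$E\Big\{\sum_lY_l(\omega_l\psi_l)\Big\}^2\le\int E\sum_l\omega_l\psi_l^2\,d\alpha.\tag{2.3}$$

Let $\alpha'=(1+g)\alpha$ have mass $a'$, where $\sup|g|<1$. By (2.2), the likelihood ratio of one sample is
$$\prod_l\big\{1+(a+l)(g\omega_l)(X_{l+1})\big\}\frac{a+l}{a'+l}.$$
The score in the direction $g$ and its variance are therefore
$$S(g)=\sum_lY_l(\omega_lg),\qquad \operatorname{Var}S(g)=\alpha(\iota g^2)-b\,\alpha(g)^2.\tag{2.4}$$
These formulas extend to $g\in L^2(\alpha)$. In particular, $\operatorname{Var}S(uf)=\|f\|^2-b\nu(f)^2$.

When a point $x$ is fixed we write $s=\alpha\{x\}$, abbreviate $N_l\{x\}$ to $N_l$, and put
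$$L=\sum_l\omega_l,\qquad J=\sum_l\frac{1\{N_l\ge1\}}{(a+l)(s+N_l)} .$$
Then $EL=\iota$. If $s=0$, then $L=\lambda$ and $J=0$ almost surely.

**LEMMA 2.2.** *(a) We have*
$$\frac\lambda{1+\lambda}\le q\le ab\le\iota\le\min(\lambda,1+1/s),\qquad \tfrac13(1/\lambda+s\wedge1)\le u\le1/\lambda+s\wedge1 .$$
*Also $bU\le1$ and $u^2\le4U$. In Case 1, $U\le C$ and $\Delta\ge(A+1)^{-6}$.*

*(b) $EL^2\le6\iota^2$. For $s>0$, $EJ\le8q^2$ and $EJ^2\le32q^3/s$.*

*(c) On $(0,a]$, $\iota(s)$ is nonincreasing and $\iota(s)/s$ is convex. Multiplying $s$ and $a$ by factors in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon\le1/2$ and $s\le a$ preserved, multiplies $\iota$ by $1+O(\varepsilon)$.*

**PROOF.** For $s>0$, the transition probabilities of $N_l$ give
$$\iota=E\sum_{j<N_m}\frac s{(s+j)^2},\qquad EJ=E\sum_{1\le j<N_m}\frac1{(s+j)^2}.\tag{2.5}$$

(a) The upper bound on $\iota$ follows from its definition and (2.5). Since $EN_l=ls/a$, Jensen's inequality gives $Ew(s,N_l)\ge a/(a+l)$, so $\iota\ge ab$. Telescoping gives $ab\ge q$, and $\lambda\le m/a$ gives $q\ge\lambda/(1+\lambda)$. For $s>0$ we also have
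$$\iota\ge P(N_m\ge1)/s\ge(1-e^{-s\lambda})/s\ge\lambda/(1+s\lambda).$$
These facts give the bounds on $u$, and $bU\le1$. Next, $u\le2\max(1/\lambda,s)$, while $U\ge a/\lambda\ge\lambda^{-2}$ and $U\ge su$. Hence $u^2\le4U$.

In Case 1, $U\le a/q\le C$. Keeping only the term $l=1$ in $\iota-ab$ gives
$$\iota-ab\ge\frac{a-s}{a(a+1)^2(s+1)}\ge\frac1{A^2(A+1)^3}.$$
Now use $ab\le A+1$ and $\Delta=a^{-1}\int(1-ab/\iota)\,d\alpha$.

(b) If $m\ge a$, (2.5) gives $EJ\le2\le8q^2$. If $m<a$, then $EJ\le\sum_lEN_l/(as)\le m^2/(2a^2)\le2q^2$.

Consider the terms with index at least $l$, conditionally on the first $l$ observations. As in (2.5), their expected sum is at most $\min(\lambda,1+1/s)\le3\iota$ for $L$, and at most $\min(\lambda,1)/s\le2q/s$ for $J$. A sum of nonnegative adapted terms whose conditional tails are at most $K$ has second moment at most $2K$ times its mean. This proves (b).

(c) Write $(y)_j$ for the rising factorial, and put $\phi_{j,l}=(a+l-s-N_l)_j/(s+N_l)_{j+1}$. Direct calculation gives
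$$E(\phi_{j,l+1}\mid N_l)=\frac{(a+l+j)^2\phi_{j,l}+(j+1)^2\phi_{j+1,l}}{(a+l)(a+l+2j+1)} .$$
Iterating backwards from $\phi_{0,l}=1/(s+N_l)$, we obtain
$$\iota(s)=\sum_{j<m}c_j\frac{(a-s)_j}{(s+1)_j},$$
where the $c_j\ge0$ do not depend on $s$. Each factor $(a-s+i)/(s+1+i)$ is nonnegative, decreasing and convex, and so is $1/s$. This proves the first assertion.

By the monotone coupling, $N_l$ increases stochastically with $s$ and decreases with $a$. Thus $s\iota$ is nondecreasing in $s$ and $\iota$ is nonincreasing in $a$, by (2.5), while $a\iota$ is nondecreasing in $a$, by definition. So $\log\iota$ is 1-Lipschitz in each of $\log s$ and $\log a$. For $s=0$, use $\iota=\lambda$. ∎

**A crude estimator.** We first estimate $\alpha$ from a bounded number of samples. The error must be measured by $\|f\|$, which can be much smaller than the bound in (2.1).

Take three samples. For $i=1,2,3$, generate independently a unit-rate Poisson process $\Gamma_{i1}<\Gamma_{i2}<\cdots$ and a variable $\xi_i$, as follows.

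* In Case 0, $\xi_i$ is Gamma$(a,1)$, and we put $h=\lambda/2$.
* In Case 1, $\xi_i$ is uniform on $[1,2]$, and we put $h=\frac12\sum_l(A+l)^{-1}$.

In both cases $\lambda/C\le h\le\lambda/2$. Give $X_{ij}$ the arrival time $t_{ij}=\log(1+\Gamma_{ij}/\xi_i)$. For the analysis, continue each sample indefinitely. Let $\tau_i(x)$ be the first arrival time of $x$ in sample $i$, and let $H_j(x)=\tau_1(x)+\dots+\tau_j(x)$. Define
$$Q^\circ\{x\}=\begin{cases}2/H_3(x),&H_3(x)\le h,\\ \#\{j\le2:H_j(x)\le h\}/h,&\text{otherwise.}\end{cases}$$
Put $\mathcal E=\{\min_it_{im}>h\}$ and $Q=1_{\mathcal E}Q^\circ$. The measure $Q$ depends only on the first $m$ observations of each sample and on the auxiliary variables.

In Case 1 set $T_0=Q$. In Case 0 take two more samples, with empirical measures $\hat P'$ and $\hat P''$, and set
$$T_0(f)=Q(f1_{D^c})+a\hat P''(f1_D),\qquad D=\{x:a\hat P'\{x\}\ge1\}.$$

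**LEMMA 2.3.** *In both cases, $E\{T_0(f)-\alpha(f)\}^2\le C\|f\|^2$. In Case 0, moreover, $EQ\le\alpha$, $P(\mathcal E^c)\le3e^{-\kappa/6}$, and $sH_3(x)$ is Gamma$(3,1)$ at each atom $x$.*

**PROOF.** Suppose first that the $\xi_i$ are Gamma$(a,1)$. Given $\xi_i$ and $P_i$, the points $(\Gamma_{ij}/\xi_i,X_{ij})$ form a Poisson process with intensity $dy\times\xi_iP_i$. By Theorem 2.1, arrivals in disjoint sets are independent. The probability of no arrival in a set $I$ by time $t$ is
$$E\exp\{-(e^t-1)\xi_iP_i(I)\}=e^{-t\alpha(I)}.$$

At an atom, $H_1,H_2,H_3$ are therefore the first points of a Poisson process of rate $s$. If $K$ is the number of its points in $[0,h]$, then
$$EQ^\circ\{x\}=sP(K\le1)+sP(K\ge2)=s,$$
$$EQ^\circ\{x\}^2\le E(K/h)^2+4EH_3^{-2}=s/h+3s^2.$$

Off the atoms, different samples share no values. There $hQ^\circ$ is the simple point process of distinct values seen in sample 1 by time $h$. Its void probabilities are $e^{-h\alpha(I)}$, so by Rényi's theorem [9] it is Poisson with intensity $h\alpha$. Altogether,
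$$EQ^\circ=\alpha,\qquad \operatorname{Var}Q^\circ(f)\le\int f^2(1/h+2s)\,d\alpha .$$

The variable $e^{-t_{im}}$ is Beta$(a,m)$. Hence
$$Ee^{-at_{im}}=\prod_l\{1+a/(a+l)\}^{-1}\le2^{-\kappa},$$
and $P(t_{im}\le\lambda/2)\le e^{\kappa/2}2^{-\kappa}\le e^{-\kappa/6}$. Since $\alpha(f)^2\le\kappa\,\alpha(f^2)/\lambda$, we conclude that
$$E\{Q(f)-\alpha(f)\}^2\le C\int f^2(1/\lambda+s)\,d\alpha.\tag{2.6}$$

In Case 1 the uniform density on $[1,2]$ is at most $C$ times the Gamma$(a,1)$ density, so (2.6) persists. As $s\le A$, Lemma 2.2(a) finishes this case.

In Case 0, Markov's inequality gives $P(x\in D)\le s\wedge1$. For $s\ge2$, Chebyshev's inequality gives $P(x\notin D)\le4/(qs)$. Condition on $D$ and apply (2.1) and (2.6). The mean squared error is at most
$$C\int f^2\{1/\lambda+sP(x\notin D)+P(x\in D)/q\}\,d\alpha .$$
Since $1/q\le1+1/\lambda$, the expression in braces is at most $Cu$. ∎

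**A weighted estimator.** Fix integers $r\ge k\ge6$ and a working value $\tilde a$. In Case 0, $\tilde a=a$. In Case 1, $\tilde a$ is for now any number in $[A^{-1},A]$. Put
$$\eta=k^{-1}+(\tilde a-a)^2 .$$
We use three disjoint blocks of samples.

1. From $k$ samples, let $\hat s(x)$ be $\tilde a$ times the pooled relative frequency of $x$. For any other sample $i$, put
$$\hat\omega_{il}(x)=\frac{w(\hat s(x),N_{il}\{x\})}{\tilde a+l},\qquad \hat L_i=\sum_l\hat\omega_{il}.$$
2. From $k$ further samples, let $\hat\iota(x)$ be the larger of $m/(\tilde a+m)$ and the average of the $\hat L_i(x)$.
3. From $r$ further samples, form
$$T(f)=\frac1r\sum_{i,l}\big\{(\tilde a+l)\delta_{X_{i,l+1}}-N_{il}\big\}\big(f\hat\omega_{il}/\hat\iota\big),\qquad \rho=1-\frac1{r\hat\iota}\sum_i\hat L_i .$$

Write $\bar S(g)$ for the average of the scores (2.4) over the third block.

**LEMMA 2.4.** *For each $x$, the second moments of $\hat\iota/\iota-1$, $\iota/\hat\iota-1$ and $\rho$ are at most $C\eta$. Furthermore,*
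$$E\big\{T(f)-\alpha((1-\rho)f)-\bar S(uf)-(\tilde a-a)b\nu(f)\big\}^2\le C\eta^2\|f\|^2.\tag{2.7}$$

**PROOF.** Fix $x$, and consider a sample outside the first block. By (2.1), $E(\hat s-s)^2\le C\eta s/q$. The definition of $w$ gives
$$|\hat\omega_l/\omega_l-1|\le C\big\{|\tilde a-a|+1\{N_l\ge1\}\,|\hat s-s|/s\big\},\tag{2.8}$$
where the second term is absent if $s=0$. Since $\sum_l\omega_l1\{N_l\ge1\}=sJ$, Lemma 2.2 yields
$$E\sum_l\omega_l(\hat\omega_l/\omega_l-1)^2\le C\eta\iota,\qquad E(\hat L-L)^2\le C\eta\iota^2.\tag{2.9}$$
As $EL^2\le6\iota^2$, an average of $k$ or more of the $\hat L_i$ estimates $\iota$ with mean squared error at most $C\eta\iota^2$. Also $m/(\tilde a+m)\le(1+C|\tilde a-a|)\iota$. Thus $E(\hat\iota/\iota-1)^2\le C\eta$.

We next show that
$$P(\hat\iota<y\iota\mid\hat s)\le(Cy)^{k/2},\qquad y>0.\tag{2.10}$$
It suffices to treat $y\le1/C$. If $s\ge1$, then $\iota\le\min(\lambda,2)\le3q\le C\hat\iota$. If $s=0$, then $\iota=\lambda\le C\hat\iota$. So let $0<s<1$. We have $C\hat L\ge L^0$, where $L^0=\sum_l1\{N_l=0\}/(a+l)$. A union bound on the first occurrence of $x$ gives $P(L^0<z)\le sz$ for $z\le\lambda$. Since $\iota\le\lambda$ and $s\iota\le2$, it follows that $P(\hat L<2y\iota\mid\hat s)\le Cy$. The event $\hat\iota<y\iota$ requires this to happen in at least half of the $k$ samples, which proves (2.10).

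Summing (2.10) over dyadic ranges of $y$ gives, for some $y_0\ge1/C$,
$$E\{(\iota/\hat\iota)^2\,1(\hat\iota<y_0\iota)\mid\hat s\}\le C2^{-k}.$$
Consequently
$$E\{(\iota/\hat\iota)^2\mid\hat s\}\le C,\qquad E(\iota/\hat\iota-1)^2\le C\eta.\tag{2.11}$$
Given $\hat s$, the variable $\hat\iota$ is independent of the third block. Hence $E\rho^2\le C\eta$. Put
$$d_{il}=(\iota/\hat\iota)(\hat\omega_{il}/\omega_{il})-1 .$$
The same independence, with (2.9) and (2.11), gives
$$E\sum_l\omega_{il}d_{il}^2\le C\eta\iota.\tag{2.12}$$

The weight $\omega_{il}$ vanishes only at previously observed points that are not atoms of $\alpha$. Almost surely these points do not occur in the first block, so $\hat\omega_{il}$ vanishes there too. Setting $d_{il}=0$ at these points, we have $\hat\omega_{il}/\hat\iota=u\omega_{il}(1+d_{il})$ everywhere. Therefore
$$T(f)=\alpha((1-\rho)f)+\bar S(uf)+\frac1r\sum_{i,l}Y_{il}(\omega_{il}ufd_{il})+(\tilde a-a)M(f),$$
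where $M(f)=r^{-1}\sum_{i,l}(f\hat\omega_{il}/\hat\iota)(X_{i,l+1})$. By (2.3) and (2.12), the third term has second moment at most $C\eta\|f\|^2/r$. This settles Case 0.

In Case 1 it remains to prove that $E\{M(f)-b\nu(f)\}^2\le C\eta\|f\|^2$. By (2.2),
$$M(f)-b\nu(f)=\frac1r\sum_{i,l}\frac{Y_{il}(\omega_{il}uf(1+d_{il}))}{a+l}+\frac1r\sum_{i,l}\frac{\nu(fd_{il})}{(a+l)^2}.$$
By (2.3) and (2.12), the first term has second moment at most $C\|f\|^2/r$. Next, $P(N_l\ge1)\le s\sum_{j<l}(a+j)^{-1}$, so (2.8) and (2.11) give $Ed_{il}^2\le C\eta\log(l+2)$. Both $U$ and $\sum_l(a+l)^{-2}\log(l+2)$ are bounded. The Cauchy–Schwarz inequality now bounds the second moment of the second term by $C\eta\|f\|^2$. ∎

The estimator $T$ misses the part $\rho f$ of $f$. We estimate that part from fresh data, and then repeat the correction once more. Let $(T_1,\rho_1)$ be the construction above, let $(T_2,\rho_2)$ be an independent version with $r=k$, and let $T_0$ be independent of both. Define the finitely supported signed measure
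$$\hat\alpha(f)=T_1(f)+T_2(\rho_1f)+T_0(\rho_1\rho_2f).\tag{2.13}$$
We call $\hat\alpha$ *short* if $T_1$ also has $r=k$. From a short version $\hat\alpha'$ and an independent copy of $\hat\iota$, define $\hat\nu(f)=\hat\alpha'(f/\hat\iota)$.

**LEMMA 2.5.** *With $\bar S$ referring to the third block of $T_1$,*
$$E\big\{\hat\alpha(f)-\alpha(f)-\bar S(uf)-(\tilde a-a)b\nu(f)\big\}^2\le C\eta^2\|f\|^2,\tag{2.14}$$
$$E\{\hat\nu(f)-\nu(f)\}^2\le C\eta U\|f\|^2.\tag{2.15}$$

**PROOF.** The difference $\hat\alpha(f)-\alpha(f)$ equals
$$\{T_1(f)-\alpha((1-\rho_1)f)\}+\{T_2(\rho_1f)-\alpha((1-\rho_2)\rho_1f)\}+(T_0-\alpha)(\rho_1\rho_2f).$$
Apply (2.7) to the first term. Conditioning on $\rho_1$ and using (2.7) and (2.4), the second term has second moment at most $C\eta E\|\rho_1f\|^2\le C\eta^2\|f\|^2$. By Lemma 2.3, the third has second moment at most $CE\|\rho_1\rho_2f\|^2\le C\eta^2\|f\|^2$. This proves (2.14).

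In particular, $E\{\hat\alpha'(f)-\alpha(f)\}^2\le C\eta\|f\|^2$. Now write
$$\hat\nu(f)-\nu(f)=(\hat\alpha'-\alpha)(f/\hat\iota)+\nu\big(f(\iota/\hat\iota-1)\big).$$
Then (2.15) follows from (2.11), the bound $u^2\le4U$, and the Cauchy–Schwarz inequality. ∎

We can now prove the main result.

**THEOREM 2.6.** *There is an absolute constant $n_0$ for which the following hold.*

*(a) If $a$ is known, there is an estimator $\delta_n$ such that, for all $n\ge n_0$, all $m\ge1$, all $\alpha$ of mass $a$ and all $W$,*
$$\operatorname{Reg}_n(\delta_n,\alpha)\le(1+Cn^{-1/4})B_0(\alpha)/n,$$
*where $C$ is absolute.*

*(b) For each $A\ge2$ there is an estimator $\delta_n$, not using $a$, such that, for all $n\ge n_0$, all $m\ge2$, all $\alpha\in\mathcal A_A$ and all $W$,*
$$\operatorname{Reg}_n(\delta_n,\alpha)\le(1+C_An^{-1/4})B_1(\alpha)/n .$$

*(c) There is an estimator $\delta_n$ using no information about $\alpha$ with the following property. For each $\alpha$ that is not a point mass there is an $n(\alpha)$ such that, for all $n\ge n(\alpha)$, all $m\ge2$ and all $W$,*
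$$\operatorname{Reg}_n(\delta_n,\alpha)\le(1+n^{-1/5})B_1(\alpha)/n .$$

**PROOF.** Take $k=\lfloor n^{3/4}\rfloor$. The ingredients below are computed from disjoint blocks of the first $n$ samples. Apart from one block of size $r$, they use at most an absolute multiple of $k$ samples. We give all remaining samples to that block, so that for $n\ge n_0$
$$(r^{-1/2}+C/k)^2\le(1+Cn^{-1/4})/n.\tag{2.16}$$
For each $f\in L^2(\alpha)$ we shall define an estimator $\delta(f)$ satisfying, in Case $j$,
$$E\{\delta(f)-\beta(f)\}^2\le\frac{1+Cn^{-1/4}}{n(a+m)^2}\,E\,\Sigma_j\big(f-\beta(f)\big).\tag{2.17}$$
Parts (a) and (b) follow on putting $\delta_n(t)=\delta(f_t)$ and integrating.

(a) Let $c=\nu(f)/U$, so that $\Sigma_0(f)=\|f-c\|^2$. We need an estimate of $c$ whose error is small relative to $\Sigma_0(f)/U$.

From independent copies of $Q$, of $\hat\iota$ and of a single observation $X$, form the positive measure
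$$\tilde\nu=Q/\hat\iota+(a/\lambda)\delta_X .$$
We claim that
$$E\tilde\nu\le C\nu,\qquad E\{U/\tilde\nu(1)\}^2\le C.\tag{2.18}$$
The first bound follows from $EQ\le\alpha$, (2.11) and $1/\lambda\le u$.

For the second, put $z(x)=\iota\,[1/\lambda+Q\{x\}/(s\hat\iota)]$ at atoms, and $z(x)=1$ elsewhere. Then $\tilde\nu(1)\ge\nu(z)$, so Jensen's inequality gives $\{U/\tilde\nu(1)\}^2\le\nu(z^{-2})/U$. At an atom, $z^{-1}\le(\hat\iota/\iota)sH_3/2$ on $\mathcal E\cap\{H_3\le h\}$, and always $z^{-1}\le\lambda u\le1+s\lambda$. By Lemmas 2.3 and 2.4,
$$Ez^{-2}\le C+(1+s\lambda)^2\big[3e^{-\kappa/6}+\min\{1,12/(sh)^2\}\big]\le C,$$
because $s\lambda\le\kappa$ and $h=\lambda/2$. This proves (2.18).

Take three independent copies $\tilde\nu_0,\tilde\nu_1,\tilde\nu_2$, and put $\tilde c=(\tilde\nu_1+\tilde\nu_2)(f)/(\tilde\nu_1+\tilde\nu_2)(1)$. Jensen's inequality gives
$$(\tilde c-c)^2\le\frac{\tilde\nu_1((f-c)^2)}{\tilde\nu_2(1)}+\frac{\tilde\nu_2((f-c)^2)}{\tilde\nu_1(1)},$$
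so $E(\tilde c-c)^2\le C\Sigma_0(f)/U$. With $\varepsilon=k^{-1/3}$, define
$$\hat c=\begin{cases}\hat\nu(f)/\hat\nu(1),&\hat\nu(1)\ge\varepsilon\tilde\nu_0(1),\\ \tilde c,&\text{otherwise.}\end{cases}$$
On the first event, $|\hat c-c|\le|\hat\nu(f-c)|/\{\varepsilon\tilde\nu_0(1)\}$, and we recall that $\nu(f-c)=0$. The second event is independent of $\tilde c$ and has probability at most
$$P\{\hat\nu(1)<U/2\}+P\{\tilde\nu_0(1)>U/(2\varepsilon)\}\le C(k^{-1}+\varepsilon).$$
By (2.15) and (2.18),
$$UE(\hat c-c)^2\le C\{(k\varepsilon^2)^{-1}+k^{-1}+\varepsilon\}\Sigma_0(f)\le Cn^{-1/4}\Sigma_0(f).\tag{2.19}$$

Finally, define
$$\delta(f)=\frac{\hat\alpha(f-\hat c)+a\hat c+m\hat P_{n+1}(f)}{a+m}.\tag{2.20}$$
Then $\delta(f)-\beta(f)=(\hat\alpha-\alpha)(f-\hat c)/(a+m)$. Given $\hat c$, (2.14) and (2.4) bound the second moment of the numerator by
$$(r^{-1/2}+C/k)^2\,\|f-\hat c\|^2 .$$
Since $\|f-\hat c\|^2=\Sigma_0(f)+U(\hat c-c)^2$, (2.16) and (2.19) give (2.17).

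(b) We first choose $\tilde a$. Put $\chi_0=P(X_{11}\ne X_{21})$ and $\chi_1=P(X_{11}\ne X_{12})$. On $\mathcal A_A$ we have $\chi_0\ge A^{-2}$, and Theorem 2.1 gives $\chi_1=a\chi_0/(a+1)$. Thus $a=\chi_1/(\chi_0-\chi_1)$, with denominator at least $1/C$. Estimate each $\chi_i$ by a proportion from $k$ independent trials, substitute, and clip to $[A^{-1},A]$. If the estimated denominator is not positive, use the value $A$. The resulting $\tilde a$ satisfies
$$E(\tilde a-a)^4\le C/k^2,\qquad\text{hence}\qquad E\eta^2\le C/k^2 .$$

Using this $\tilde a$, construct $\hat\alpha$ and $\hat\nu$. Put $\tilde b=\sum_l(\tilde a+l)^{-2}$ and
$$\gamma(f)=\frac{b\nu(f)}\Delta,\qquad \hat\gamma(f)=\frac{\tilde b\hat\nu(f)}{\max\{1-\tilde b\hat\nu(1),\,(A+1)^{-6}\}},$$
$$\alpha^*(f)=\hat\alpha(f)+\{\hat\alpha(1)-\tilde a\}\hat\gamma(f).$$
Given $\tilde a$, the variables $\hat\gamma(f)$ and $\hat\alpha(1)$ are independent. By Lemmas 2.2(a) and 2.5, conditionally on $\tilde a$,
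$$E\{\hat\gamma(f)-\gamma(f)\}^2\le C\eta\|f\|^2,\qquad E\{\hat\alpha(1)-\tilde a\}^2\le C\eta .$$
Replacing $\hat\gamma$ by $\gamma$ in $\alpha^*(f)$ therefore causes an error with second moment at most $C\eta^2\|f\|^2$.

By (2.14), $\hat\alpha(1)-\tilde a$ equals $\bar S(u)-(\tilde a-a)\Delta$ up to a remainder with second moment at most $C\eta^2$. The terms linear in $\tilde a-a$ thus cancel in $\alpha^*(f)$. Averaging over $\tilde a$,
$$E\big\{\alpha^*(f)-\alpha(f)-\bar S\big(u(f+\gamma(f))\big)\big\}^2\le C\|f\|^2/k^2 .$$
Formula (2.4) gives $\operatorname{Var}S(u(f+\gamma(f)))=\Sigma_1(f)$, and $\|f\|^2\le\Sigma_1(f)\le C\|f\|^2$. Hence
$$E\{\alpha^*(f)-\alpha(f)\}^2\le(r^{-1/2}+C/k)^2\,\Sigma_1(f).\tag{2.21}$$

Let $\alpha^\dagger$ be an independent short version of $\alpha^*$, put $a^\dagger=\max\{\alpha^\dagger(1),0\}$, and let $\bar a$ be an independent copy of $\tilde a$. Write $F=\hat P_{n+1}(f)$ and $\beta=\beta(f)$. Define
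$$\tilde\delta=F+\frac{\alpha^\dagger(f-F)}{a^\dagger+m},\qquad \delta(f)=\tilde\delta+\frac{\alpha^*(f-\tilde\delta)+m(F-\tilde\delta)}{\bar a+m}.\tag{2.22}$$
By (1.1),
$$\tilde\delta-\beta=\frac{(\alpha^\dagger-\alpha)(f-F)-(a^\dagger-a)(\beta-F)}{a^\dagger+m},$$
$$\delta(f)-\beta=\frac{(\alpha^*-\alpha)(f-\beta)+(\tilde\delta-\beta)\{\bar a-\alpha^*(1)\}}{\bar a+m}.$$

Put $K=E\Sigma_1(f-\beta)$. We have $\beta-F=-(a/m)(\beta-E\beta)$ and $U\operatorname{Var}\beta\le E\|f-\beta\|^2\le K$. So (2.21), applied to $\alpha^\dagger$, gives
$$E(\tilde\delta-\beta)^2\le\frac Ck\,E\{\|f-F\|^2+U(\beta-F)^2\}\le\frac{CK}k .$$
By independence, $(\tilde\delta-\beta)\{\bar a-\alpha^*(1)\}$ has second moment at most $CK/k^2$. By (2.21), $(\alpha^*-\alpha)(f-\beta)$ has second moment at most $(r^{-1/2}+C/k)^2K$, and it is independent of $\bar a$. The ratio $(a+m)/(\bar a+m)$ is bounded by $C$ and has second moment at most $1+Ck^{-1/2}$. Minkowski's inequality and (2.16) now give (2.17).

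(c) Use (b) with $A=A_n$, the largest integer in $[2,n]$ for which $C_A\le n^{1/20}$ (or $A_n=2$ if there is none). Then $A_n\to\infty$. Every $\alpha$ that is not a point mass eventually belongs to $\mathcal A_{A_n}$. ∎

The estimate $\delta_n(t)$ is a right-continuous step function, equal to $0$ to the left of the data and $1$ to the right. Clipping it to $[0,1]$ and applying $W$-weighted isotonic regression to its steps produces a distribution function that is no farther from $\beta(f_t)$ in $L^2(W)$. Averaging over the auxiliary variables removes the randomization and, by convexity, does not increase the regret.

We turn to the lower bound. The proof adapts the van Trees argument; see Gill and Levit [6]. Let $\mathcal N_1$ consist of the measures $(1+g)\alpha$ with $\sup|g|\le n^{-1/4}$, and let $\mathcal N_0$ consist of those among them that have mass $a$.

**THEOREM 2.7.** *In Case $j$ $(j=0,1)$, for $n\ge16$, every estimator $\delta$ satisfies*
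$$\sup_{\alpha'\in\mathcal N_j}n\operatorname{Reg}_n(\delta,\alpha')\ge B_j(\alpha)-Cn^{-1/4}\,\frac{U\,W(\mathbb R)}{(a+m)^2}.$$
*The estimator may depend on the centre $\alpha$.*

**PROOF.** Put $\varepsilon=n^{-1/4}$. Cut $\mathbb R$ at the quantiles of $\nu/U$ of orders $\varepsilon,2\varepsilon,\dots$ less than $1$. This gives at most $2/\varepsilon$ intervals $I_i$, closed on the right. For each $t$ there is an indicator $f_t^\circ$ of a union of these intervals with $\|f_t-f_t^\circ\|^2\le\varepsilon U$.

Let $\varphi_i=1_{I_i}-\nu(I_i)/U$ in Case 0, and $\varphi_i=1_{I_i}$ in Case 1. Put
$$\alpha_\theta=(1+g_\theta)\alpha,\qquad g_\theta=u\sum_i\theta_i\varphi_i,\qquad |\theta_i|\le v=\frac\varepsilon{4\sqrt U}.$$
Since $u\le2\sqrt U$, we have $\alpha_\theta\in\mathcal N_j$. Give the $\theta_i$ independent densities $v^{-1}\cos^2(\pi\theta_i/2v)$, each of which has Fisher information $\pi^2/v^2$. Expectations below include $\theta$, and a subscript $\theta$ marks quantities computed under $\alpha_\theta$.

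Fix $t$, and write $f=f_t$, $f^\circ=f_t^\circ$ and $\beta=\beta(f)$. We may assume $0\le\delta(t)\le1$. Define
$$\psi=f^\circ-\nu(f^\circ)/U\ \ \text{(Case 0)},\qquad \psi=f^\circ-\beta+\gamma(f^\circ-\beta)\ \ \text{(Case 1)}.$$
Then $\psi=\sum_iz_i\varphi_i$ with $|z_i|\le C$, and $|\psi|\le C$. The vector $z$ is a fixed vector plus a bounded multiple of $(1,\dots,1)$, and the multiple depends only on sample $n+1$.

Let $\partial=\sum_iz_i\,\partial/\partial\theta_i$, and let $Z$ be $\partial$ applied to the logarithm of the joint density of $\theta$ and the data. Integration by parts in $\theta$, with the data fixed, gives $E\{(\delta(t)-\beta_\theta)Z\}=E\,\partial\beta_\theta$. Expanding $E[\delta(t)-\beta_\theta-Z/\{n(a+m)\}]^2\ge0$, we obtain
$$n(a+m)^2E\{\delta(t)-\beta_\theta\}^2\ge2(a+m)E\,\partial\beta_\theta-EZ^2/n.\tag{2.23}$$

Now $\partial\beta_\theta=\nu(\psi(f-\beta_\theta))/(a_\theta+m)$ and $|\beta_\theta-\beta|\le2\varepsilon$. Hence
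$$(a+m)\,\partial\beta_\theta=\nu(\psi(f-\beta))+O(\varepsilon U).$$

Given $\theta$ and sample $n+1$, the first $n$ samples contribute independent centred terms to $Z$. By (2.4), Lemma 2.2(c) and $bU\le1$, each has variance
$$\int\frac{\psi^2\iota_\theta}{\iota(1+g_\theta)}\,d\nu-b_\theta\nu(\psi)^2=\|\psi\|^2-b\nu(\psi)^2+O(\varepsilon U).$$
By the form of $z$, the contributions of sample $n+1$ and of the prior have second moments at most $CU$ and $C/(\varepsilon v^2)\le CU/\varepsilon^3$. After division by $n=\varepsilon^{-4}$, both are $O(\varepsilon U)$.

Substituting the definition of $\psi$ shows that, in both cases,
$$2\nu(\psi(f-\beta))-\|\psi\|^2+b\nu(\psi)^2=\Sigma_j(f-\beta)-\Sigma_j(f-f^\circ),$$
and $\Sigma_j(f-f^\circ)\le C\varepsilon U$. So the right side of (2.23) is at least $E\Sigma_j(f-\beta)-C\varepsilon U$.

Finally, $\Sigma_j(f-\beta)$ is a polynomial of degree at most two in $\hat P_{n+1}(f)$, with coefficients $O(U)$. By (2.1), its expectations under $\alpha_\theta$ and $\alpha$ differ by $O(\varepsilon U)$. Integrate over $t$, and bound the average over $\theta$ by the supremum. ∎

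Fix $\alpha$, $m$ and $W$. By Lemma 2.2(c), $B_j(\alpha')\to B_j(\alpha)$ uniformly over $\mathcal N_j$, and in Case 1 we have $\mathcal N_1\subset\mathcal A_{2A}$. Theorems 2.6 and 2.7 therefore give
$$\lim_{n\to\infty}\ \inf_\delta\ \sup_{\alpha'\in\mathcal N_j}n\operatorname{Reg}_n(\delta,\alpha')=B_j(\alpha).$$

## 3. The performance of $\delta_n$ relative to the Korwar–Hollander estimator

The first result shows that the constant in (1.2) is almost never the best one.

**THEOREM 3.1.** *Always $B_0(\alpha)\le B_G(\alpha)$. If $V>0$ and $m\ge2$, the inequality is strict, except when $m=2$ and $\alpha$ consists of two atoms of equal mass. If $\alpha$ is non-atomic, then*
$$B_0(\alpha)=\frac{p^2V}\kappa,\qquad B_1(\alpha)=p^2V\Big\{\frac1\kappa+\frac q{(a+1)(\kappa-a^2b)}\Big\},\tag{3.1}$$
*the second formula being for $m\ge2$.*

**PROOF.** Let $g=u\{f-\nu(f)/U\}$, so that $\alpha(g)=0$. Differentiating the mean in (2.1) and using (2.4), we find
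$$\operatorname{Cov}\{a\hat P_1(f),S(g)\}=\alpha(fg)=\Sigma_0(f)=\operatorname{Var}S(g).$$
This holds first for bounded $f$, and then for all $f\in L^2(\alpha)$ by continuity. By the Cauchy–Schwarz inequality,
$$\Sigma_0(f)\le\operatorname{Var}a\hat P_1(f)=\frac{a^2\sigma^2(f)}{q(a+1)}.\tag{3.2}$$
Taking $f=f_t$ and integrating gives $B_0\le B_G$.

Let $m\ge2$ and $0<F_0(t)<1$. Equality in (3.2) requires $S(g)$ to be almost surely an affine function of $\hat P_1(f_t)$. Here $g$ is positive on $(-\infty,t]$ and negative on $(t,\infty)$, and
$$S(g)=\sum_xg(x)K_x(N_m\{x\}),\qquad K_x(N)=\sum_{j<N}w(\alpha\{x\},j).$$
The ratio $K_x(N)/N$ is strictly decreasing for $N\ge1$.

Suppose that $\alpha$ is not a point mass on one of the two half-lines. For $\alpha\times\alpha$-almost all $x\ne y$ in that half-line, equality would force the samples $(x,\dots,x)$, $(y,\dots,y)$ and $(x,\dots,x,y)$ to have a common nonzero score. But the third score would then be this common value multiplied by
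$$\frac{K_x(m-1)}{K_x(m)}+\frac1{K_y(m)}>\frac{m-1}m+\frac1m=1,$$
a contradiction.

Otherwise $\alpha$ consists of two atoms, with masses $s_1$ and $s_2$. Since $\alpha(g)=0$, the increments of $S(g)$ as a function of the count $N$ of the first atom are proportional to
$$(s_1+N)^{-1}+(s_2+m-1-N)^{-1},\qquad 0\le N\le m-1 .$$
This expression is strictly convex in $N$, so it is not constant if $m\ge3$. For $m=2$ it is constant exactly when $s_1=s_2$.

For non-atomic $\alpha$ we have $\nu=\alpha/\lambda$, and (3.1) follows from (1.3). ∎

Fix a non-atomic $\alpha$ with $V>0$, and let $m\to\infty$. By (3.1),
$$\frac{B_G}{B_0}\sim\frac{a\log m}{a+1},\qquad \frac{B_G}{B_1}\sim\frac{a\log m}{a+2}.$$
Thus the estimator that is not told $a$ improves on $G_n$, which is told $a$, by an unbounded factor. For $a=10$ and $m=100$, the two ratios are about $2.44$ and $2.15$.

Estimating the weight $p$ in $G_n$ does not recover this loss. Suppose $p$ is replaced by a consistent estimate $\hat p$ based on the first $n$ samples. The regret is then at least
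$$E\,\hat p^2\int\Big\{n^{-1}\sum_{i\le n}\hat P_i(f_t)-F_0(t)\Big\}^2dW(t).$$
By the central limit theorem and Fatou's lemma, $n$ times this quantity has lower limit at least $B_G$.

Because Theorem 2.6(a) is uniform in $\alpha$, it also determines the global minimax regret.

**THEOREM 3.2.** *Let $a$ be known. As $n\to\infty$, uniformly in $a>0$, $m\ge1$ and $W$,*
$$\inf_\delta\ \sup_{\alpha(\mathbb R)=a}\operatorname{Reg}_n(\delta,\alpha)=\{1+O(n^{-1/4})\}\,\frac{a\,W(\mathbb R)}{4n(a+m)^2\,\iota(a/2)}.$$
*For fixed $a$, $m\ge3$ and $W\ne0$, the sequence $G_n$ is not asymptotically minimax.*

**PROOF.** Let $y=\alpha(-\infty,t]$. If $y$ is $0$ or $a$, then $\Sigma_0(f_t)=0$. Otherwise, since $\iota$ is nonincreasing, $U_t\le y/\iota(y)$ and $U-U_t\le(a-y)/\iota(a-y)$. The convexity in Lemma 2.2(c) gives
$$\frac1{\Sigma_0(f_t)}=\frac1{U_t}+\frac1{U-U_t}\ge\frac{\iota(y)}y+\frac{\iota(a-y)}{a-y}\ge\frac{4\iota(a/2)}a .$$
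The upper bound now follows from Theorem 2.6(a).

For the lower bound, let $\alpha$ have atoms of mass $a/2$ at $-K$ and $K$. Then $U=a/\iota(a/2)$ and
$$B_0(\alpha)=\frac{U\,W[-K,K)}{4(a+m)^2}.$$
Apply Theorem 2.7 and let $K\to\infty$. For these measures with $W[-K,K)>0$, the ratio $B_G/B_0$ does not depend on $K$, and by Theorem 3.1 it exceeds $1$ when $m\ge3$. This proves the last assertion. ∎

## 4. Empirical Bayes estimation of a mean

Consider estimating $\int x\,dP_{n+1}(x)$ under squared error loss, and put $f(x)=x$. For known $a$, the estimator of Korwar and Hollander [11] has regret $p^2\sigma^2(f)/\{nq(a+1)\}$. The estimators (2.20) and (2.22) apply to this problem without change.

**THEOREM 4.1.** *Suppose that $\int x^2\,d\alpha<\infty$. In Case $j$ and for $n\ge n_0$, the regret of $\delta(f)$ is at most*
$$\frac{1+Cn^{-1/4}}{n(a+m)^2}\,E\,\Sigma_j\big(f-\beta(f)\big).$$
*For known $a$, the constant $\Sigma_0(f)/(a+m)^2$ never exceeds $p^2\sigma^2(f)/\{q(a+1)\}$. It equals $p^2\sigma^2(f)/\kappa$ when $\alpha$ is non-atomic.*

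**PROOF.** Inequalities (2.17) and (3.2) were proved for every $f\in L^2(\alpha)$. For the last statement, use $\nu=\alpha/\lambda$. ∎

## References

[1] Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[2] Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* **39** 1801–1817.

[3] Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1** 353–355.

[4] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[5] Ghosh, M., Lahiri, P. and Tiwari, R. C. (1989). Nonparametric empirical Bayes estimation of the distribution function and the mean. *Comm. Statist. Theory Methods* **18** 121–146.

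[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[7] Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. *Biometrika* **72** 419–428.

[8] Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* **33** 222–225.

[9] Kingman, J. F. C. (1993). *Poisson Processes.* Oxford University Press.

[10] Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.* **1** 705–711.

[11] Korwar, R. M. and Hollander, M. (1974). Empirical Bayes estimation of a distribution function. FSU Statistics Report M288. Published in *Ann. Statist.* **4** (1976) 581–588.

[12] Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli* **22** 1535–1571.

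[13] Paul, S. R., Balasooriya, U. and Banerjee, T. (2005). Fisher information matrix of the Dirichlet-multinomial distribution. *Biom. J.* **47** 230–236.

[14] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14** 1139–1151.

[15] Susarla, V. and Van Ryzin, J. (1978). Empirical Bayes estimation of a distribution (survival) function from right censored observations. *Ann. Statist.* **6** 740–754.

[16] Zehnwirth, B. (1981). A note on the asymptotic optimality of the empirical Bayes distribution function. *Ann. Statist.* **9** 221–224.
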